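# A Short Proof of the Semicontinuity Characterization of Evenly Convex Functions

Claude

*Autonomous unpublished manuscript*

A function on $\mathbb{R}^n$ is evenly convex when its epigraph is an intersection of open halfspaces. Rodríguez and Vicente-Pérez showed that a proper function has this property if and only if it is convex and lower semicontinuous on the evenly convex hull of its domain. We give a two-paragraph proof of their theorem, whose only tool is the separation of a point from a closed convex set. The proof does not need the function to be proper.

*Keywords:* Evenly convex function, evenly convex hull, lower semicontinuity

*Mathematics Subject Classification:* 26B25, 52A41, 90C25

## Introduction

Intersections of open halfspaces, called evenly convex sets by Fenchel [3], form a class lying between the closed convex sets and the convex sets. Functions with an evenly convex epigraph were introduced by Rodríguez and Vicente-Pérez [6]. Their main result [6, Theorem 2.9] says how much lower semicontinuity such functions retain: a proper function on $\mathbb{R}^n$ is evenly convex exactly when it is convex and lower semicontinuous on the evenly convex hull of its domain. The proof in [6] uses relative interiors, subgradients, two passages to the limit and a division into three cases.

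Later work, for which we also refer to the monograph [2], describes these functions through their minorants. Martínez-Legaz and Vicente-Pérez [4] represented a proper evenly convex function as a supremum of affine functions restricted to the evenly convex hull of its domain, and Fajardo [1] extended this to set-valued functions. Volle, Martínez-Legaz and Vicente-Pérez [8] obtained a representation by affine functions and valley functions of open halfspaces. Vicente-Pérez and Volle [7] characterized even convexity at a point. The necessity half of the theorem can be deduced from the representations in [4] and [8].

In this note we prove both halves directly, from one observation each. A nonvertical hyperplane that misses the epigraph is the graph of a strict affine minorant, and this gives necessity. Under the semicontinuity condition, the epigraph is the intersection of its closure with a vertical evenly convex cylinder, and this gives sufficiency. Neither the theorem nor the use of affine minorants is new, and our contribution is the shortened argument.

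Section 1 fixes the notation and proves the elementary facts that we need about sets. Section 2 contains the proof and compares it with the earlier ones. Section 3 draws some short consequences.

## 1. Preliminaries: Open halfspaces and epigraphs

An *open halfspace* of $\mathbb{R}^m$, $m\ge 1$, is a set $\{y \mid \langle w,y\rangle>\alpha\}$ with $w\neq 0$ and $\alpha\in\mathbb{R}$. A set is *evenly convex* if it is an intersection of open halfspaces, the empty family being allowed. The *evenly convex hull* $\operatorname{eco}X$ of a set $X$ is the intersection of all the open halfspaces containing $X$. Thus $\operatorname{eco}X$ is evenly convex, and it equals $X$ precisely when $X$ is evenly convex.

An open halfspace that excludes a point $\bar y$ can be enlarged by a translation until $\bar y$ lies on its boundary. The definition of the hull therefore reads

$$\bar y\notin\operatorname{eco}X\iff \text{there is } w\in\mathbb{R}^m \text{ with } \langle w,y-\bar y\rangle>0 \text{ for all } y\in X. \tag{1}$$

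The next proposition is standard. We include its proof so that nothing has to be quoted.

**Proposition 1.1.** *The following sets are evenly convex:*

(i) *any intersection of evenly convex sets;*

(ii) *$C\times\mathbb{R}$, for any evenly convex set $C$;*

(iii) *any closed convex set.*

**Proof.** Statement (i) is immediate, and (ii) holds because $H\times\mathbb{R}$ is an open halfspace whenever $H$ is. For (iii), let $K$ be closed and convex. Since $\operatorname{eco}\emptyset=\emptyset$, we may suppose $K\ne\emptyset$. Given $\bar y\notin K$, let $p$ be the point of $K$ nearest to $\bar y$. Every $y\in K$ satisfies $\langle p-\bar y,y-p\rangle\ge0$, and hence $\langle p-\bar y,y-\bar y\rangle\ge\|p-\bar y\|^2>0$. By (1), $\bar y\notin\operatorname{eco}K$. $\square$

For $f:\mathbb{R}^n\to\overline{\mathbb{R}}:=\mathbb{R}\cup\{\pm\infty\}$, we write

$$\operatorname{dom}f=\{x\mid f(x)<+\infty\},\qquad \operatorname{epi}f=\{(x,t)\in\mathbb{R}^n\times\mathbb{R}\mid f(x)\le t\}.$$

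The function $f$ is *convex* (*evenly convex*) if its epigraph is convex (evenly convex). It is *proper* if $\operatorname{dom}f\neq\emptyset$ and it never takes the value $-\infty$. We put

$$\bar f(\bar x):=\liminf_{x\to\bar x}f(x)=\sup_V\,\inf_{x\in V}f(x),$$

where $V$ runs over the neighbourhoods of $\bar x$ in $\mathbb{R}^n$. Then $\bar f\le f$. Moreover, $\operatorname{epi}\bar f=\operatorname{cl}(\operatorname{epi}f)$, because $\bar f(\bar x)\le t$ means that every set $V\times\,]-\infty,t+\varepsilon[$ with $\varepsilon>0$ meets $\operatorname{epi}f$. We say that $f$ is *lower semicontinuous* (lsc) at $\bar x$ if $\bar f(\bar x)=f(\bar x)$, and lsc *on* a set if it is lsc at each point of that set.

## 2. The characterization of even convexity

For proper functions, the following statement is [6, Theorem 2.9].

**Theorem 2.1.** *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ be any function and let $D:=\operatorname{eco}(\operatorname{dom}f)$. Then $f$ is evenly convex if and only if it is convex and lsc on $D$.*

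**Proof.** Let $f$ be evenly convex, and hence convex. Fix $\bar x\in D$ and a real number $\lambda<f(\bar x)$. Since $(\bar x,\lambda)\notin\operatorname{epi}f$, (1) provides $(z,\gamma)\in\mathbb{R}^n\times\mathbb{R}$ such that

$$\langle z,x-\bar x\rangle+\gamma(t-\lambda)>0\quad\text{for all }(x,t)\in\operatorname{epi}f. \tag{2}$$

Here $\gamma\neq0$, for otherwise (2) and (1) would give $\bar x\notin D$. The left-hand side of (2) thus vanishes on the graph of the affine function $a(x):=\lambda-\langle z,x-\bar x\rangle/\gamma$. So no point $(x,a(x))$ lies in $\operatorname{epi}f$, that is, $a<f$ everywhere. As $a$ is continuous, $\bar f(\bar x)\ge a(\bar x)=\lambda$. Since $\lambda<f(\bar x)$ was arbitrary, $f$ is lsc at $\bar x$.

Conversely, let $f$ be convex and lsc on $D$. Then $f=\bar f$ on $D$ and $f=+\infty$ outside $D$, so that

$$\operatorname{epi}f=\operatorname{cl}(\operatorname{epi}f)\cap(D\times\mathbb{R}). \tag{3}$$

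The first set on the right is closed and convex, and $D$ is evenly convex. By Proposition 1.1, $\operatorname{epi}f$ is evenly convex. $\square$

The only fact used that does not come straight from the definitions is Proposition 1.1(iii). It is itself a special case of the theorem. Indeed, let $\delta_K$ be the function equal to $0$ on $K$ and to $+\infty$ elsewhere. If $K$ is closed and convex, the theorem makes $\operatorname{epi}\delta_K$ evenly convex, and so its section $K$ at height $0$ is evenly convex too.

**Remark 2.2.** We record what is taken from earlier proofs and what has been removed.

(i) *The proof in* [6]. Inequality (2), and the fact that $\gamma=0$ contradicts $\bar x\in D$, both appear there. That proof first restricts attention to the relative boundary of the domain. It then supposes that semicontinuity fails, chooses a sequence and takes limits in two inequalities to force $\gamma=0$. Above, these steps are replaced by the inequality $a<f$.

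For sufficiency, [6] treats three kinds of points. Those in the relative interior of the domain are handled by the existence of subgradients [5, Theorem 23.4], those outside $D$ by a vertical hyperplane, and the rest by an estimate on a ball. Identity (3) condenses the last two cases and makes the first unnecessary.

(ii) *The route through minorants.* Turning nonvertical hyperplanes into affine minorants is the classical method for closed convex functions [5, Theorem 12.1]. It is adapted to even convexity in [4] and in [1, Theorem 2], and the latter is the closest argument to our first paragraph. That proof excludes vertical hyperplanes as we do. It also determines the sign of the vertical multiplier by a recession argument, invokes a preliminary result on the existence of minorants, and treats improper functions separately. None of these three steps occurs above. In particular, the sign of $\gamma$ plays no role, because a graph that misses an epigraph automatically lies below it.

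This comparison is with the proofs in [1] and [6]. Our account of [4], [7] and [8] rests on abstracts and on the description in [1]. We have not examined the proofs in those papers or in [2], and cannot exclude that some of the same shortcuts occur there.

**Remark 2.3.** The same proof works in any nonzero real Hausdorff locally convex space, with halfspaces defined by continuous linear functionals. The only change is that Proposition 1.1(iii) then follows from the Hahn–Banach separation theorem.

The set $D$ lies between the domain and, for convex $f$, the closure of the domain. Neither of these sets can replace it in the theorem.

**Example 2.4.** The function $\delta_{]0,+\infty[}$ on $\mathbb{R}$ is evenly convex, but it is not lsc at the point $0$ of the closure of its domain.

Now let $C:=\{x\in\mathbb{R}^2\mid x_2>0\}\cup\{(0,0)\}$. The function $\delta_C$ is convex and lsc on its domain $C$. The open halfspaces containing $C$ are the sets $\{x\mid x_2>\alpha\}$ with $\alpha<0$, so $(1,0)\in\operatorname{eco}C$. Since $\delta_C$ is not lsc at $(1,0)$, it is not evenly convex.

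## 3. Consequences of the proof

We claim no novelty for the statements in this section. The first is [6, Theorem 2.6], which there requires a separate limiting argument.

**Corollary 3.1.** *Suppose that $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ takes the value $-\infty$. Then $f$ is evenly convex if and only if $\operatorname{dom}f$ is evenly convex and $f=-\infty$ on $\operatorname{dom}f$.*

**Proof.** Let $f$ be evenly convex. If $f(\bar x)>-\infty$ at some $\bar x\in D:=\operatorname{eco}(\operatorname{dom}f)$, the first paragraph of the proof of Theorem 2.1 yields an affine function $a<f$. This is impossible, since $f$ takes the value $-\infty$. Hence $f=-\infty$ on $D$, and so $\operatorname{dom}f=D$. Conversely, the two conditions give $\operatorname{epi}f=\operatorname{dom}f\times\mathbb{R}$, and Proposition 1.1(ii) applies. $\square$

Given $g:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $C\subset\mathbb{R}^n$, let $g_C$ be the function equal to $g$ on $C$ and to $+\infty$ elsewhere.

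**Corollary 3.2.** *A function $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is evenly convex if and only if $f=g_C$ for some lsc convex function $g:\mathbb{R}^n\to\overline{\mathbb{R}}$ and some evenly convex set $C$.*

**Proof.** If $f$ is evenly convex, Theorem 2.1 allows us to take $g=\bar f$ and $C=\operatorname{eco}(\operatorname{dom}f)$. Conversely, $\operatorname{epi}g_C=\operatorname{epi}g\cap(C\times\mathbb{R})$ is evenly convex by Proposition 1.1. $\square$

**Corollary 3.3.** *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ be any function, let $g$ be its largest lsc convex minorant, and let $D:=\operatorname{eco}(\operatorname{dom}f)$. Then $g_D$ is the largest evenly convex minorant of $f$.*

**Proof.** The function $g_D$ minorizes $f$, and it is evenly convex by Corollary 3.2. Let $h\le f$ be evenly convex. Then $\bar h$ is an lsc convex minorant of $f$, so $\bar h\le g$. Since $D\subset\operatorname{eco}(\operatorname{dom}h)$, Theorem 2.1 gives $h=\bar h\le g$ on $D$. Therefore $h\le g_D$. $\square$
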